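# LIPSCHITZ CONSTANTS OF NEAREST-POINT MAPS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A theorem of Phelps [14, Theorem 5.2] says that, among real normed spaces of dimension at least three, only inner product spaces have nonexpansive nearest-point maps onto all proximinal convex sets. We determine how large the Lipschitz constants must be in other spaces, and how far they can be reduced by changing the norm. Let $L(E)$ be the least common Lipschitz constant of these maps in $E$. Let $L_K(E)$ be its infimum when the norm may first be changed by a factor of at most $K>1$, and let $d(E)$ be the Banach–Mazur distance from $E$ to an inner product space.

A Lipschitz retraction onto a finite-dimensional subspace yields a linear projection with the same bound [11]. Hence $L(E)<\infty$ implies $d(E)<\infty$, by the theorem of Lindenstrauss and Tzafriri [12]. For infinite-dimensional Banach spaces the quantitative form of that theorem [1, §12.4] gives $L(E)\ge\frac12 d(E)^{1/2}$, the best earlier bound known to us for large $d(E)$. We show in §4 that
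$$L(E)\ge \tfrac12\, d(E)$$
in every real normed space, and that the constant $\frac12$ cannot be increased. Our estimates give no new information when $L(E)$ is close to one; for that range see Kalton [8].

Our main result, proved in §5, is that $L_2(E)$ equals, up to absolute constant factors, the product of the martingale type 2 and cotype 2 constants of $E$. For instance, $L_2(\ell_\infty^n)$ has order $(n\log n)^{1/2}$.

The last section describes the worst spaces. For $1<K<d$, the supremum of $L_K(E)$ over spaces with $d(E)\le d$ lies between
$$\frac{d^2-d}{2K(K-1)}\qquad\text{and}\qquad\frac12+\frac{d^2-K}{2K(K-1)}.$$
For $n\ge3$ and $K>1$, the supremum over $n$-dimensional spaces has order $1+n/(K(K-1))$. Every closed convex set in an $n$-dimensional space is a $\sqrt n$-Lipschitz retract, so arguments about general retractions cannot give this lower bound.

We start from an idea found in Holmes and Kripke [7]: for a sufficiently regular norm, the derivative of the nearest-point map onto a subspace is an orthogonal projection for the second derivative of the norm. Our lower bounds assume no regularity. For upper estimates in terms of the moduli of a given norm see [4], and for the effect of renorming on uniform continuity see [13].

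## 2. Definitions and remarks

All spaces are real and nonzero. A set $S\subseteq E$ is *proximinal* if every point has a nearest point in $S$. A *nearest-point map* is any choice of such points. We define $L(E)\in[1,\infty]$ as the supremum of the Lipschitz constants of all nearest-point maps onto all proximinal convex sets, and put
$$L_K(E)=\inf\{L(E,N): N\text{ a norm},\ K^{-1}\|\cdot\|\le N\le\|\cdot\|\}.$$
The number $d(E)$ is the least $d$ for which some inner product norm satisfies $|\cdot|\le\|\cdot\|\le d|\cdot|$, and is infinite if there is none. John's theorem gives $d(E)\le\sqrt n$ in dimension $n$.

The first lemma adapts Lemmas 5.3 and 5.5 of [14].

**Lemma 2.1.** *If $L(E)<\infty$, then $E$ is strictly convex. In a strictly convex space, $L(E)$ may be computed using only lines through the origin. Consequently $L(F)\le L(E)$ for every subspace $F$.*

**Proof.** If the unit sphere contains a segment, the origin has several nearest points on the line through it. That line has two nearest-point maps which differ only at the origin, and they cannot both be continuous.

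Now let $E$ be strictly convex, and let $a\ne b$ be the nearest points to $x,y$ in a convex set. The function $t\mapsto\|x-a-t(b-a)\|$ has a unique minimum on $\mathbb R$. Since $a$ is nearest to $x$ in $[a,b]$, this minimum occurs at some $t\le0$. The corresponding minimum for $y$ occurs at some $t\ge1$. Thus the nearest points to $x,y$ on the line through $a,b$ are at least $\|a-b\|$ apart. A translation moves this line to the origin. ∎

Write $\Delta_h\theta(x)=\frac12[\theta(x+h)+\theta(x-h)]-\theta(x)$. In finite dimensions, $\theta_\delta$ denotes the convolution of $\theta$ with a smooth probability density supported in the ball of radius $\delta$.

**Lemma 2.2.** *Suppose $N$ is a norm, $\theta=N^2$, and $b\,\theta(h)\le\Delta_h\theta(x)\le a\,\theta(h)$ for all $x,h$, where $b>0$. Then $L(E,N)\le\frac12(1+\sqrt{a/b})$.*

**Proof.** The norm is strictly convex, so it suffices to consider a line $\mathbb Rw$ in a finite-dimensional space. Let $P_\delta x$ minimize $\theta_\delta(x-\cdot)$ on this line. The form $q=\frac12D^2\theta_\delta(x-P_\delta x)$ satisfies $bN(h)^2\le q(h,h)\le aN(h)^2$. By the implicit function theorem, the derivative of $P_\delta$ at $x$ is the $q$-orthogonal projection $Q$ onto $\mathbb Rw$. The reflection $2Q-I$ preserves $q$, so its $N$-norm is at most $\sqrt{a/b}$. Hence $P_\delta$ has the asserted Lipschitz bound. As $\delta\to0$ it converges pointwise to the nearest-point map. ∎

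We shall construct norms by infimal convolution,
$$(\theta_1\square\theta_2)(x)=\inf_y\,[\theta_1(y)+\theta_2(x-y)].$$
If $\theta_1,\theta_2$ are squares of equivalent norms, so is $\theta=\theta_1\square\theta_2$. We use three elementary facts.

(i) For any norm $N$ and $\alpha,\beta>0$, we have $(\alpha N^2)\square(\beta N^2)=\frac{\alpha\beta}{\alpha+\beta}N^2$.

(ii) If $\Delta_h\theta_2\le c$ everywhere, then $\Delta_h\theta\le c$ everywhere.

(iii) If $\Delta_h\theta_i\ge b_i\|h\|^2$ for all $h$, with $b_i>0$, then $\Delta_h\theta\ge\frac{b_1b_2}{b_1+b_2}\|h\|^2$.

For (ii), use at $x\pm h$ a point $y$ which is nearly optimal at $x$. For (iii), average nearly optimal decompositions of $x+h$ and $x-h$, and apply (i) to their half-differences.

## 3. Smoothness and the second derivative

**Lemma 3.1.** *If $\dim E\ge3$ and $L=L(E)<\infty$, then $E$ is smooth.*

**Proof.** We may assume $\dim E=3$. Fix a unit vector $x$. Its norming functionals form a compact convex subset $C$ of the plane $A=\{g\in E^*:g(x)=1\}$.

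Take $g\in A\setminus C$ and a unit vector $y$ with $g(y)=\|g\|>1$. For $f\in C$ we have $(g-f)(x)=0$ and $(g-f)(y)>0$. Thus each $z$ can be written $z=\lambda x+\mu y+w$, with $w$ on the line $\ker f\cap\ker g$. The nearest points on this line to $\lambda x+w$ and $-\mu y$ are $w$ and $0$. Hence $\|w\|\le L\|z\|$, and
$$|\mu|\operatorname{dist}(y,\mathbb Rx)\le(L+1)\|z\|.$$
Let $y'$ be the shortest vector of $y+\mathbb Rx$, normalized to have length one. Since $(g-f)(z)=\mu(g-f)(y)$, we obtain
$$\|g-f\|\le(L+1)(g-f)(y')\qquad(f\in C).$$

Let $g$ tend to a boundary point $f_0$ of $C$ in $A$, and pass to a subsequence on which $y'$ converges. The limiting inequality puts $C-f_0$ in a closed convex cone containing no line. This is impossible at the midpoint of a segment, and at a smooth boundary point of a plane convex body. Therefore $C$ is a single point. ∎

For the rest of this section assume $3\le n=\dim E<\infty$ and $L=L(E)<\infty$. The derivative $J_x$ of the norm is then continuous for $x\ne0$. Put
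$$T_x=\ker J_x,\qquad \pi_xu=u-J_x(u)\,x/\|x\|.$$
By convexity, the distributional second derivative of the norm can be written $q_x\,dm(x)$. Here $m$ is a positive Radon measure and $q_x$ is a nonzero positive semidefinite symmetric form. Homogeneity gives $m(\{0\})=0$, and Euler's identity gives $q_x(x,\cdot)=0$ almost everywhere. By strict convexity, every nonempty open set has positive measure. Write $|u|_x=q_x(u,u)^{1/2}$, so that $|u|_x=|\pi_xu|_x$.

**Lemma 3.2.** *For $m$-almost every $x$, the form $q_x$ is an inner product on $T_x$, and*
$$|u|_x\,|f|_x+|f(\pi_xu)|\le2L\|u\|\,\|f\|\qquad(u\in E,\ f\in E^*),\tag{1}$$
*where $|f|_x$ is the norm of $f$ on $(T_x,q_x)$. In particular,*
$$|u|_x\operatorname{dist}(v,\mathbb Rx)\le2L\|u\|\,|v|_x\qquad(u,v\in E).\tag{2}$$

**Proof.** Fix $w,h\in E$, and consider the open set
$$U=\{x\ne0:L\|h\|<\|\pi_xw\|\}.$$
For $x\in U$ write $w'=\pi_xw=w-cx$. For small $t>0$ put
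$$y=x+t(w+h)=(1+tc)x+tw'+th.$$
The nearest point to $y-th$ on $\mathbb Rw'$ is $tw'$. Since $Lt\|h\|<t\|w'\|$, the nearest point to $y$ is a positive multiple of $w'$. Hence $J_y(w')\ge0$, and the functional $\ell=J_y-J_x$ satisfies $\ell(w')\ge0$. Also $\ell(x)\le0\le\ell(y)$, so $|\ell(x)|\le\ell(y-x)$. It follows that
$$t^{-1}\ell(w)\ge-|c|\,\|w+h\|\,\|\ell\|.$$
As $t\to0$, the right side tends to zero uniformly on compact subsets of $U$. The left side tends to $q_x(w,w+h)\,dm(x)$ in the sense of distributions. Thus $q_x(w,w+h)\ge0$ almost everywhere on $U$.

Apply this to a countable dense set of pairs $(w,h)$. For almost every $x$ we get $q_x(w,w\pm h)\ge0$ whenever $w\in T_x$ and $L\|h\|\le\|w\|$. Equivalently,
$$|q_x(w,h)|\,\|w\|\le L\,q_x(w,w)\,\|h\|\qquad(w\in T_x,\ h\in E).\tag{3}$$

Fix such an $x$, and choose $h\in T_x$ with $q_x(h,h)>0$. If a nonzero $v\in T_x$ had $q_x(v,v)=0$, then (3) would fail for $w=v+\varepsilon h$ and small $\varepsilon>0$. So $q_x$ is an inner product on $T_x$. Inequality (3) now says that $\|Q\pi_x\|\le L$ for every $q_x$-orthogonal projection $Q$ of rank one on $T_x$.

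Let $\hat f\in T_x$ represent $f$ on $T_x$. To prove (1), we may assume that $\hat f$ and $\pi_xu$ are nonzero and that $f(\pi_xu)\ge0$. If $Q$ projects onto the bisector of the angle between these two vectors, then
$$2f(Q\pi_xu)=|u|_x|f|_x+f(\pi_xu).$$
This proves (1). For (2), take $f$ of norm one with $f(\pi_xv)=\|\pi_xv\|$. Then $\operatorname{dist}(v,\mathbb Rx)\le|f|_x|v|_x$, and (1) applies. ∎

Conditions resembling (3) occur in the study of quasiconformal gradient maps [9]. What we shall use is that (2), when squared, is linear in $q_x$. Its consequences with constant coefficients therefore survive convolution.

## 4. The distance to an inner product space

**Theorem 4.1.** *Every normed space satisfies $L(E)\ge\frac12d(E)$. For every $d>1$ and $\varepsilon>0$ there is a Banach space with $d(E)=d$ and $L(E)\le\frac12(d+1)+\varepsilon$.*

**Proof.** We use the criterion of Lindenstrauss and Pełczyński [16, Theorem 2.4]: $d(E)\le C$ if and only if
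$$\sum_i\Big\|\sum_ja_{ij}u_j\Big\|^2\le C^2\sum_j\|u_j\|^2$$
for all finite families $(u_j)$ and all orthogonal matrices $(a_{ij})$. By this criterion, Lemma 2.1 and John's theorem, we may assume that $3\le n=\dim E<\infty$ and $L=L(E)<\infty$. Given $\sum\|u_j\|^2=\sum\|f_i\|^2=1$, we must show that $\sum a_{ij}f_i(u_j)\le2L$.

Let $x$ be as in Lemma 3.2, and let $s$ be the sum of the singular values of the matrix $(f_i(\pi_xu_j))$. This matrix factors through the $(n-1)$-dimensional Euclidean space $(T_x,q_x)$. Therefore
$$s^2\le\sum_{i,j}|f_i|_x^2|u_j|_x^2,\qquad s^2\le(n-1)\sum_{i,j}f_i(\pi_xu_j)^2.$$
Since $|f(\pi_xu)|\le|f|_x|u|_x$, squaring (1) gives
$$|f|_x^2|u|_x^2+3f(\pi_xu)^2\le4L^2\|f\|^2\|u\|^2.$$
Summing, we find $s^2(n+2)/(n-1)\le4L^2$. As $(a_{ij})$ is orthogonal,
$$\sum_{i,j}a_{ij}f_i(\pi_xu_j)\le2L\sqrt{\frac{n-1}{n+2}}.\tag{4}$$
This holds for a dense set of $x$, and so for all $x\ne0$.

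Integration by parts gives
$$\int J_x(u)\,x\,e^{-\|x\|}dx=u\int e^{-\|x\|}dx=\frac un\int\|x\|e^{-\|x\|}dx.$$
Thus $\pi_x$ has mean $(1-1/n)I$ for the probability density proportional to $\|x\|e^{-\|x\|}$. Averaging (4) yields
$$\sum_{i,j}a_{ij}f_i(u_j)\le\frac{2Ln}{\sqrt{(n-1)(n+2)}}\le2L.$$

For the example, take $p>2$ and renorm $\ell_2$ by
$$N(x)^2=(1-d^{-2})\|x\|_p^2+d^{-2}\|x\|_2^2.$$
Then $d^{-1}\|x\|_2\le N(x)\le\|x\|_2$. Moreover $N(e_i)=1$, while $N(\sum_{i\le k}\pm e_i)^2=k/d^2+o(k)$. Averaging over signs shows that the distance to an inner product space is exactly $d$. The inequality
$$\Delta_h\|\cdot\|_p^2\le(p-1)\|h\|_p^2\qquad(p\ge2)\tag{5}$$
of [3] gives $d^{-2}N(h)^2\le\Delta_hN^2\le(p-1)N(h)^2$. By Lemma 2.2, $L\le\frac12(1+d\sqrt{p-1})$. Take $p$ close to $2$. ∎

## 5. Martingales and equivalent norms

By a *martingale* we mean a finite sequence $M_k=\sum_{j\le k}\varepsilon_ju_j$, with $M_0=0$. The $\varepsilon_j$ are independent random signs, and the *step* $u_j\in E$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$. We write $M$ also for the last term, and put
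$$M^*=\max_k\|M_k\|,\qquad[M]=\sum_j\|u_j\|^2.$$
The (dyadic) *martingale type 2 and cotype 2 constants* $\tau=\tau(E)$ and $\kappa=\kappa(E)$ are the least numbers such that every martingale satisfies
$$\kappa^{-2}\,\mathbb E[M]\le\mathbb E\|M\|^2\le\tau^2\,\mathbb E[M].$$
Both lie between $1$ and $d(E)$. Conversely, Kwapień's theorem [10], [16, Chapter 3] bounds $d(E)$ by the product of the corresponding constants for nonrandom steps. In particular $d(E)\le\tau\kappa$.

**Theorem 5.1.** *Every normed space satisfies $L(E)\ge10^{-5}\tau(E)\kappa(E)$. For $1<K\le2$,*
$$\frac{\tau(E)\kappa(E)}{10^5K^2}\le L_K(E)\le\frac{3\,\tau(E)\kappa(E)}{K-1}.$$

We prepare the proof with three lemmas. The first compares two martingales by evaluating the second derivative at the sum of their positions. To a martingale $M$ associate the measure $\mu_M$ given by
$$\int\zeta\,d\mu_M=\mathbb E\sum_k\|u_k\|^2\int_{-1}^1(1-|s|)\,\zeta(M_{k-1}+su_k)\,ds.$$
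It has mass $\mathbb E[M]$ and is carried by the convex hull $C_M$ of the values of $M$.

**Lemma 5.2.** *Let $3\le\dim E<\infty$, and let $N\le\|\cdot\|$ be a norm with $L=L(E,N)<\infty$. Let $M,M'$ be martingales, and suppose that $Z=x_0+C_M+C_{M'}$ does not contain $0$. Suppose also that, for some $\rho>0$,*
$$\operatorname{dist}_N(v,\mathbb Rz)\ge\rho\|v\|$$
*for all $z\in Z$ and all steps $v$ of $M'$. Then $g(y)=N(x_0+y)$ satisfies*
$$\int[\mathbb Eg(y+M)-g(y)]\,d\mu_{M'}(y)\le\frac{4L^2}{\rho^2}\int[\mathbb Eg(y+M')-g(y)]\,d\mu_M(y).\tag{6}$$

**Proof.** Take the martingales independent, with steps $u_k$ and $v_l$. Fix $0<\rho'<\rho$. The steps take finitely many values, so the distance hypothesis holds with $\rho'$ on a neighborhood of $Z$. Apply (2) to $N$, square and convolve. For small $\delta$ we get
$$\|v_l\|^2D^2g_\delta(y)(u_k,u_k)\le(2L/\rho')^2\,\|u_k\|^2D^2g_\delta(y)(v_l,v_l)\tag{7}$$
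for all $y\in C_M+C_{M'}$. Taylor's formula, applied one step at a time, gives
$$\mathbb Eg_\delta(y+M)-g_\delta(y)=\frac12\,\mathbb E\sum_k\int_{-1}^1(1-|s|)\,D^2g_\delta(y+M_{k-1}+su_k)(u_k,u_k)\,ds,$$
and similarly for $M'$.

In (7) put $y=M_{k-1}+su_k+M'_{l-1}+tv_l$. Multiply by $\frac12(1-|s|)(1-|t|)$, integrate over $[-1,1]^2$, sum over $k,l$ and take expectations. The result is (6) for $g_\delta$ and $\rho'$. Let $\delta\to0$ and then $\rho'\to\rho$. ∎

The next two lemmas are standard stopping-time arguments; the second uses the method of Burkholder and Gundy (see [5]). Let $\beta(F)$ be the supremum of $\mathbb E[M]$ over martingales which stay in the unit ball of $F$. Note that $1\le\beta(F)\le d(F)^2$.

**Lemma 5.3.** *Every normed space $F$ satisfies $\kappa(F)^2\le432\,\beta(F)$.*

**Proof.** Given $M$, put $w_k=\max_{j\le k}\max_\pm\|M_{j-1}\pm u_j\|$, and let $w$ be its last value. Then $w_k$ is known before the $k$th sign is chosen, and $\|M_k\|\le w_k\le3M^*$.

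For $i\in\mathbb Z$, retain only the steps with $2^i<w_k\le2^{i+1}$. These steps are consecutive, and their partial sums have norm at most $3\cdot2^i$. Conditioning on the signs preceding the first step with $w_k>2^i$, we see that they contribute at most $9\cdot4^i\beta(F)\,\mathbb P(w>2^i)$ to $\mathbb E[M]$. Summation over $i$ and Doob's inequality give
$$\mathbb E[M]\le12\beta(F)\,\mathbb Ew^2\le108\beta(F)\,\mathbb E(M^*)^2\le432\beta(F)\,\mathbb E\|M\|^2.\qquad∎$$

**Lemma 5.4.** *Suppose $B\ge1$ and $\mathbb P(M^*>3)\le B^2\,\mathbb E[M]$ for all martingales in $F$ whose steps have norm at most one. Then $\tau(F)\le32B$.*

**Proof.** Let $M$ be arbitrary, let $\lambda>0$, and put $\delta=(128B^2)^{-1/2}<\frac14$. Let $\sigma$ be the first time that $\|M_\sigma\|>\lambda$. Form $\widetilde M$ from those steps $u_k$ for which $k>\sigma$ and $\sum_{j\le k}\|u_j\|^2\le\delta^2\lambda^2$.

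If $M^*>2\lambda$ and $[M]\le\delta^2\lambda^2$, then $\|M_\sigma\|\le5\lambda/4$, and so $\widetilde M^*>3\lambda/4$. Apply the hypothesis to $4\widetilde M/\lambda$, conditionally on the signs up to time $\sigma$. Since $16B^2\delta^2=\frac18$, we get
$$\mathbb P(M^*>2\lambda)\le\tfrac18\,\mathbb P(M^*>\lambda)+\mathbb P([M]>\delta^2\lambda^2).$$
Integrating against $2\lambda\,d\lambda$ gives $\mathbb E(M^*)^2\le8\delta^{-2}\,\mathbb E[M]=1024B^2\,\mathbb E[M]$. ∎

**Proof of Theorem 5.1.** Any two martingales lie in a common finite-dimensional subspace, and $\tau\kappa\le2$ in dimensions one and two. For the first assertion we may therefore assume $3\le\dim E<\infty$ and $L=L(E)<\infty$.

Fix a unit vector $x_0$ and put $F=T_{x_0}$. Splitting a martingale into its components in $F$ and $\mathbb Rx_0$, and using $\|\pi_{x_0}\|\le2$, gives
$$\tau(E)\le2\tau(F)+1\le3\tau(F),\qquad\kappa(E)\le2\kappa(F)+1\le3\kappa(F).$$

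Let $M$ and $M'$ be martingales in $F$, bounded in norm by $4$ and $1$ respectively. Every $z\in x_0+C_M+C_{M'}$ has $J_{x_0}(z)=1$ and $\|z\|\le6$. For $v\in F$ and $t\in\mathbb R$ it follows that
$$\|v-tz\|\ge\max(|t|,\ \|v\|-6|t|)\ge\|v\|/7.$$
So Lemma 5.2 applies with $N=\|\cdot\|$ and $\rho=1/7$. The integrand on the right of (6) is at most one. For $y\in C_{M'}$ we have $g(y)\le2$, and hence
$$\tfrac12[g(y+M)+g(y-M)]-g(y)\ge\max(\|M\|-2,\ 0).$$
Average (6) for $M$ and $-M$, and take the supremum over $M'$. This gives
$$\beta(F)\,\mathbb P(\|M\|>3)\le196L^2\,\mathbb E[M].$$

A martingale with steps of norm at most one, stopped when its norm first exceeds $3$, is bounded by $4$. Thus Lemma 5.4 applies with $B=14L/\sqrt{\beta(F)}$, which is at least $7$ by Theorem 4.1. Combining it with Lemma 5.3, we obtain
$$\tau(E)\kappa(E)\le9\cdot32\cdot14\sqrt{432}\;L<10^5L.$$
Changing the norm by a factor $K$ changes each of $\tau,\kappa$ by a factor at most $K$. The lower bound for $L_K(E)$ follows.

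For the upper bound assume $\tau\kappa<\infty$. We combine the functions of Pisier [15] with Kwapień's inner product, using sums and infimal convolution as Asplund does [2]. (Simultaneous renorming for general power types is treated in [6]; here we need the dependence on the constants.) Put
$$\varphi(x)=\sup_M\{\mathbb E\|x+M\|^2-\tau^2\,\mathbb E[M]\},\qquad\psi(x)=\inf_M\{\mathbb E\|x+M\|^2-\kappa^{-2}\,\mathbb E[M]\}.$$
If $\varepsilon_0$ is a new sign, $\varepsilon_0(x+M)$ is a martingale with first step $x$. This and the choice $M=0$ show that
$$\kappa^{-2}\|x\|^2\le\psi(x)\le\|x\|^2\le\varphi(x)\le\tau^2\|x\|^2.$$
Joining two martingales by a first step $h$ gives
$$\Delta_h\varphi\le\tau^2\|h\|^2,\qquad\Delta_h\psi\ge\kappa^{-2}\|h\|^2.$$
The function $\varphi$ is a supremum of convex functions, and $\psi$ is locally bounded and midpoint convex. Both are thus convex, even and homogeneous of degree two, so they are squares of norms.

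Since $d(E)\le\tau\kappa$, there is an inner product norm with $\kappa^{-1}\|x\|\le|x|\le\tau\|x\|$. Set $\varepsilon=K-1\le1$ and
$$\theta=(\|\cdot\|^2+\varepsilon\psi)\ \square\ \varepsilon^{-1}(\varphi+|\cdot|^2).$$
Facts (i)–(iii) of §2 give $K^{-1}\|x\|^2\le\theta(x)\le K\|x\|^2$ and
$$\frac{\varepsilon}{2\kappa^2}\|h\|^2\le\Delta_h\theta\le\frac{2\tau^2}{\varepsilon}\|h\|^2.$$
The norm $N=(\theta/K)^{1/2}$ is admissible in the definition of $L_K(E)$. Lemma 2.2 applies with $a=4\tau^2/\varepsilon$ and $b=\varepsilon/(4\kappa^2)$. It gives $L(E,N)\le\frac12+2\tau\kappa/\varepsilon\le3\tau\kappa/\varepsilon$. ∎

**Corollary 5.5.** *For $n\ge2$, both $L_2(\ell_\infty^n)$ and $L_2(\ell_1^n)$ lie between absolute positive multiples of $(n\log n)^{1/2}$.*

**Proof.** The unit vector basis and John's theorem give $\kappa(\ell_\infty^n)=\tau(\ell_1^n)=\sqrt n$. The constant $\tau(\ell_\infty^n)$ has order $(\log n)^{1/2}$. Indeed, (5) with $p=2+\log n$ gives the upper bound, and the lower bound holds because $\ell_\infty^n$ contains $\ell_1^k$ when $2^{k-1}\le n$. Finally $\kappa(\ell_1^n)=\tau(\ell_\infty^n)$ by duality, since the map from a starting point $x$ and the steps to $x+M$ is an orthogonal transformation of the underlying scalar $L^2$ spaces. ∎

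## 6. Extremal spaces

For fixed $K$, Theorem 4.1 gives $L_K(E)\ge d(E)/(2K)$. We now find the largest possible value, with its exact leading constant as $d(E)\to\infty$.

**Theorem 6.1.** *Let $1<K<d$. If $d(E)\le d$, then*
$$L_K(E)\le\frac12+\frac{d^2-K}{2K(K-1)}.$$
*There is a Banach space $E_d$, independent of $K$, with $d(E_d)\le d$ and*
$$L_K(E_d)\ge\frac{d^2-d}{2K(K-1)}.$$

**Proof.** Let $|\cdot|\le\|\cdot\|\le d|\cdot|$, where $|\cdot|$ is an inner product norm. Put
$$s=\frac{d^2-K}{d(K-1)}>1,\qquad A=ds,\qquad B=\frac{A}{s^2-1},\qquad\eta(r)=\frac{Ar}{A+r}+B.$$
Then $\eta(r)=Bs(sr+d)/(r+ds)$, whence
$$\frac{\eta(d^2)}{\eta(1)}=\Big(\frac{sd+1}{s+d}\Big)^2=\frac{d^2}{K^2}.$$
Let $\theta=(\|\cdot\|^2\,\square\,A|\cdot|^2)+B|\cdot|^2$. By (i),
$$d^{-2}\eta(d^2)\|x\|^2\le\theta(x)\le\eta(1)\|x\|^2,\qquad\eta(1)|x|^2\le\theta(x)\le\eta(d^2)|x|^2.$$
The first pair of inequalities shows that $(\theta/\eta(1))^{1/2}$ is admissible for $L_K(E)$. By convexity and (ii), $B|h|^2\le\Delta_h\theta\le s^2B|h|^2$. The second pair therefore allows us to apply Lemma 2.2 with $\sqrt{a/b}=sd/K$. This is the upper bound.

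For the example, let $|\cdot|$ be the Hilbert norm on $\mathbb R\oplus\ell_2\oplus\ell_2$. For $z=(t,a,b)$ define
$$\|z\|=\max\{\,|z|,\ \sqrt d\,|t|+\sqrt{d^2-d}\;r(a),\ d\|b\|_\infty\},$$
where
$$r(a)=\sup\{\langle a,c\rangle:|c|\le1,\ \|c\|_\infty\le1/d\}.$$
We have $r(a)\le|a|$, with equality if $\|a\|_\infty\le|a|/d$. The Cauchy–Schwarz inequality gives $|z|\le\|z\|\le d|z|$. Let $x_0=(1,0,0)$, and let $(e_i)$ and $(e'_j)$ be the bases of the second and third summands. Then $\|e_i\|=1$.

Suppose $K^{-1}\|\cdot\|\le N\le\|\cdot\|$ and $L=L(E_d,N)<\infty$. We work in the span of $x_0$ and the vectors $e_i,e'_j$ with $i,j\le k$, where $k$ is large. Let $|z|=1$. Considering separately $|\lambda|\le d+1$ and $|\lambda|>d+1$, we find
$$\|e'_j-\lambda z\|\ge\max(d|1-\lambda b_j|,\ |\lambda|-1)\ge d\,(1-(d+1)|b_j|).$$
Consequently
$$\sum_{j\le k}\operatorname{dist}_N(e'_j,\mathbb Rz)^2\ge\frac{kd^2\gamma_k}{K^2},\qquad\gamma_k=1-\frac{2(d+1)}{\sqrt k}.$$
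Apply (2) to $N$, square, sum over $i,j$ and convolve. At every point we obtain
$$\sum_iD^2N_\delta(e_i,e_i)\le\frac{4L^2K^2}{d^2\gamma_k}\sum_jD^2N_\delta(e'_j,e'_j).\tag{8}$$

Fix $0<\alpha<d\sqrt{d-1}/(2LK)$. With independent standard Gaussian variables $g_i,g'_j$, put
$$G=\frac{\alpha}{\sqrt k}\sum_{i\le k}g_ie_i,\qquad G'=\frac{\sqrt{d-1}}{\sqrt k}\sum_{j\le k}g'_je'_j.$$
We interpolate as in the usual proof of Slepian's inequality. For $Z_t=x_0+\sqrt t\,G+\sqrt{1-t}\,G'$, Gaussian integration by parts gives
$$\frac{d}{dt}\,\mathbb EN_\delta(Z_t)=\frac1{2k}\,\mathbb E\Big[\alpha^2\sum_iD^2N_\delta(Z_t)(e_i,e_i)-(d-1)\sum_jD^2N_\delta(Z_t)(e'_j,e'_j)\Big].$$
By (8), this is nonpositive for large $k$. Letting $\delta\to0$ gives $\mathbb EN(x_0+G)\le\mathbb EN(x_0+G')$, and hence
$$\mathbb E\|x_0+G\|\le K\,\mathbb E\|x_0+G'\|.$$

As $k\to\infty$, we have $|G|\to\alpha$ and $|G'|\to\sqrt{d-1}$ in mean, and the largest coordinates of $G$ and $G'$ tend to zero in mean. Thus $r(G)\to\alpha$ in probability, and $\mathbb E\|x_0+G'\|\to\sqrt d$. Therefore
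$$\sqrt d+\alpha\sqrt{d^2-d}\le K\sqrt d.$$
Letting $\alpha$ increase to $d\sqrt{d-1}/(2LK)$, we conclude that $d(d-1)\le2LK(K-1)$. ∎

When the dimension is prescribed instead of the distance, a polyhedral space has the largest order of magnitude for all $K$ at once.

**Theorem 6.2.** *Let $n\ge3$ and $K>1$. Every $n$-dimensional space satisfies*
$$L_K(E)\le1+\frac{n}{2K(K-1)}.$$
*There is an $n$-dimensional space, independent of $K$, for which*
$$L_K(E)\ge\frac{n}{56K(K-1)}.$$

**Proof.** If $K\ge\sqrt n$, John's theorem gives $L_K(E)=1$. Otherwise the upper bound follows from Theorem 6.1 with $d=\sqrt n$.

Put $k=\lfloor(n-1)/2\rfloor\ge n/4$. On $\mathbb R\oplus\mathbb R^k\oplus\mathbb R^{n-k-1}$ use the norm
$$\|(t,a,b)\|=\max\{|t|+\|a\|_1,\ \|b\|_\infty\}.$$
Let $K^{-1}\|\cdot\|\le N\le\|\cdot\|$ and $L=L(E,N)<\infty$. With $x_0,e_i,e'_j$ as before, take
$$M=\frac{2(K-1)}k\sum_{i\le k}\varepsilon_ie_i,\qquad M'=\sum_{j\le k}\varepsilon'_je'_j.$$
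Then $[M]=4(K-1)^2/k$ and $[M']=k$. For $z\in x_0+C_M+C_{M'}$ we have
$$\|e'_j-\lambda z\|\ge\max(|\lambda|,\ 1-|\lambda|)\ge\tfrac12.$$
So Lemma 5.2 applies with $\rho=1/(2K)$.

For $y\in C_{M'}$ we have $\|x_0+y\|=1$ and $\|x_0+y+M\|=2K-1$. The left integrand of (6) is therefore at least $(K-1)/K$.

For $y\in C_M$ we have $\|x_0+y+M'\|=\|x_0+y\|\le2K-1$. The right integrand is therefore at most $(2K-1)(K-1)/K$. It is also at most one, since $N(M')\le1$. Using the first bound for $K\le2$ and the second for $K>2$, we see that it is at most $3(K-1)/K$.

Now (6) gives
$$k\le16L^2K^2\cdot3\cdot\frac{4(K-1)^2}{k},$$
and so
$$L\ge\frac{k}{8\sqrt3\,K(K-1)}\ge\frac{n}{56K(K-1)}.\qquad∎$$
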